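# Noise-Stable (f, l)-divergences and Factorizations of the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The $(f,l)$-divergences built on a fixed loss $l$ rank pairs of distributions. We ask for which losses this ranking survives label noise, and we answer for all real-valued proper losses. The stable losses are in one-to-one correspondence with the factorizations of $1+\xi^2$ into two Lévy–Khintchine exponents. The 0-1 loss and the square loss are the two halves of $(1+i\xi)(1-i\xi)$, and they give Blackwell's order and the less noisy order. Between them lies an infinite-dimensional family of stable orders, with a duality that reverses their strength. As an application, we compare the error rates of erasure and symmetric channels uniformly over encodings and block lengths.

## 1. Introduction

This paper is about choosing between two sources of data for binary classification, when the class proportions are unknown and the labels may be corrupted. A source is a pair $(P,Q)$ of class-conditional distributions, for instance those produced by one choice of features. García-García et al. (2011) attach to each loss $l$ a family of $(f,l)$-divergences, obtained by integrating the risk reduction under $l$ over the class priors. It is natural to prefer one source to another when every member of this family does. Each loss thus defines an order on sources.

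Three of these orders are classical. The 0-1 loss gives the order of Blackwell (1953). The log-loss gives the *more capable* order of Körner & Marton (1977). The square loss gives their *less noisy* order, which therefore compares nearest neighbor (NN) error rates at all priors.

Label noise replaces $P$ and $Q$ by two mixtures of them (Scott et al., 2013). An $f$-divergence between such mixtures is again an $f$-divergence between $P$ and $Q$. This closure property is not among those that García-García et al. (2011) carry over to $(f,l)$-divergences, and it can fail. A source may be better under the log-loss at every prior and cease to be so once the same noise is applied to it and to its competitor. Blackwell's order and the less noisy order do not have this defect. Which other losses are stable in this sense?

Earlier work treats the classical orders one at a time, mainly by finding equivalent descriptions of them (van Dijk, 1997; Buscemi, 2016; Makur & Polyanskiy, 2018). Gomes & Figueiredo (2023) review further channel orders. Work on noise-tolerant performance measures, such as Menon et al. (2015), ranks classifiers for a fixed source. We are not aware of an earlier study of the question for general losses.

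We show that a loss is stable exactly when a function $\psi$, computed from its Bayes risk, and the quotient $(1+\xi^2)/\psi$ are both exponents of Lévy processes. Every such $\psi$ comes from exactly one loss (Sec. 4.2). Exchanging the two exponents pairs each stable loss $l$ with a dual loss $l^\dagger$. The operators $T_l$ of García-García et al. (2011), which convert $(f,l)$-divergences into $f$-divergences, then satisfy
$$T_l\,T_{l^\dagger}=T_{SQ}.$$
We use the criterion to settle the Beta and pseudospherical families of losses (Sec. 4.3). Finally, we obtain from the new orders an error bound that is sharper than those given by the two classical ones (Sec. 5).

### Notation and definitions

For a source $\mathcal E=(P,Q)$ and a prior $\pi\in(0,1)$, let $\eta$ be the posterior probability of the class $P$. A loss is a function $l:\{0,1\}\times[0,1]\to\mathbb R_+$, as in the original definition of $(f,l)$-divergences. Losses with infinite values, such as the log-loss, are outside our classification. We assume that $l$ is *proper*, so that $\eta\,l(1,\hat\eta)+(1-\eta)\,l(0,\hat\eta)$ is minimized at $\hat\eta=\eta$. We also assume that the minimum $\underline L_l(\eta)$ is not affine in $\eta$.

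The Bayes risk $\underline{\mathbb L}_l(\pi,\mathcal E)$ is the mean of $\underline L_l(\eta)$ under $\pi P+(1-\pi)Q$. The statistical information is $\Delta\underline{\mathbb L}_l(\pi,\mathcal E)=\underline L_l(\pi)-\underline{\mathbb L}_l(\pi,\mathcal E)$. For convex $f$, the $(f,l)$-divergence is
$$\mathbb I_{f,l}(\mathcal E)=\int_0^1\Delta\underline{\mathbb L}_l(\pi,\mathcal E)\,\frac1{\pi^3}f''\Big(\frac{1-\pi}{\pi}\Big)d\pi,$$
where $f''$ may be a measure. For $s\ge0$ we put
$$K_{\mathcal E}(s)=\int\min(dP,s\,dQ),\qquad D_{\mathcal E}(s)=\min(1,s)-K_{\mathcal E}(s).$$
The symbol $\sim$ denotes equality in law. Products of random variables in such identities have independent factors.

## 2. Proper losses and random thresholds

In this section we describe a loss by a single random variable. This is the mixture representation of Schervish (1989), written on the odds scale.

Subtracting $l(y,y)$ from $l(y,\cdot)$ changes no divergence, so assume $l(y,y)=0$. The function $h(t)=(1+t)\underline L_l(t/(1+t))$ is concave, and
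$$0\le h(t)\le\min\{t\,l(1,0),\ l(0,1)\}.$$
Its right derivative is therefore non-negative, non-increasing, bounded and integrable. We rescale $l$ so that $h'(0)=1$. Then $h'(t)=\Pr(X>t)$ for a random variable $X>0$ with finite mean, and
$$\underline L_l(\eta)=\mathbb E\min\{\eta,(1-\eta)X\}.\tag{1}$$

We call any positive variable with finite mean a *threshold*. Each threshold comes from a proper loss: take $l(1,\hat\eta)=\Pr(X>\hat t)$ and $l(0,\hat\eta)=\mathbb E[X;X\le\hat t]$, where $\hat t=\hat\eta/(1-\hat\eta)$. From now on losses are normalized as in Eq. (1), and we identify those whose thresholds $X_l$ have the same law. Integrating Eq. (1) and substituting $s=(1-\pi)/\pi$ gives the following.

**Theorem 2.1.** *For a loss $l$ with threshold $X$,*
$$\underline{\mathbb L}_l(\pi,\mathcal E)=\pi\,\mathbb EK_{\mathcal E}(sX),\qquad \mathbb I_{f,l}(\mathcal E)=\int_0^\infty\mathbb ED_{\mathcal E}(sX)\,f''(ds).$$

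The 0-1 loss has $X=1$. Hence the operator $T_l$, which rewrites an $(f,l)$-divergence in terms of the 0-1 loss, acts on the measure $f''$ by multiplicative convolution with the law of $X_l$. Composing operators multiplies thresholds. The square loss has $\underline L_{SQ}(\eta)=\eta(1-\eta)$ and $\Pr(X_{SQ}>t)=(1+t)^{-2}$.

We will use the Mellin transform $M_X(z)=\mathbb EX^z$. It is continuous on the strip $0\le\operatorname{Re}z\le1$, holomorphic inside, and not identically zero. By the Schwarz reflection principle it cannot vanish on a boundary segment, so
$$M_X(1+i\xi)\neq0\quad\text{for a dense set of }\xi\in\mathbb R.\tag{2}$$

Exchanging the classes corresponds to the *mirror* threshold $X^*$, defined by $\mathbb E\varphi(X^*)=\mathbb E[X\varphi(1/X)]/\mathbb EX$. Since $D_{(Q,P)}(s)=sD_{(P,Q)}(1/s)$, we have
$$\mathbb ED_{(Q,P)}(sX)=s\,\mathbb E[X]\ \mathbb ED_{(P,Q)}(X^*/s),\qquad M_{X^*}(z)=\frac{M_X(1-z)}{M_X(1)}.\tag{3}$$

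## 3. Background on Lévy exponents

An *exponent* is a function on $\mathbb R$ of the Lévy–Khintchine form
$$\psi(\xi)=q+ib\xi+c\,\xi^2+\int\big(1-e^{i\xi x}+i\xi x\mathbf 1_{|x|<1}\big)\Pi(dx),$$
where $q,c\ge0$, $b\in\mathbb R$, and $\Pi$ is a measure with $\int\min(1,x^2)\Pi(dx)<\infty$. Equivalently, $e^{-t\psi(\xi)}=\int e^{i\xi x}\nu_t(dx)$ for a weakly continuous convolution semigroup $(\nu_t)$ of sub-probability measures. Such semigroups are the laws of Lévy processes killed at an independent exponential time, which may be infinite. We need two standard facts (Sato, 1999, Chap. 2).

**(E1)** Exponents form a convex cone, closed under $\xi\mapsto-\xi$ and under pointwise limits that are continuous. If $m$ is a sub-probability measure, then $1-\int e^{i\xi x}m(dx)$ is an exponent.

**(E2)** If exponents $\psi_n$ converge on a neighborhood of $0$ to a continuous function, then a subsequence converges everywhere to an exponent. Indeed, the laws with characteristic functions $e^{\psi_n(0)-\psi_n}$ are tight, their weak limits are infinitely divisible, and weak convergence implies convergence of the exponents.

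A *complete Bernstein function* has the form
$$\sigma(\lambda)=\int_{[0,\infty]}\frac{(1+u)\lambda}{\lambda+u}\,\rho(du),\tag{4}$$
where $\rho\ne0$ is a finite measure and the integrand equals $\lambda$ at $u=\infty$. If $\sigma$ is such a function, then so is $\sigma^\dagger(\lambda)=\lambda/\sigma(\lambda)$ (Schilling et al., 2012, Prop. 7.1).

## 4. Stable losses

**Definition** We write $\mathcal E\succeq_l\mathcal E'$ if $\mathbb I_{f,l}(\mathcal E)\ge\mathbb I_{f,l}(\mathcal E')$ for every convex $f$. A *label noise* is a map
$$N(P,Q)=\big((1-\alpha)P+\alpha Q,\ \beta P+(1-\beta)Q\big),\qquad\alpha,\beta\ge0,\quad\alpha+\beta<1.$$
The loss $l$ and its order are *stable* if $\mathcal E\succeq_l\mathcal E'$ implies $N\mathcal E\succeq_lN\mathcal E'$ for all $\mathcal E$, $\mathcal E'$ and $N$.

Taking $f''$ to be a point mass shows that $\mathcal E\succeq_l\mathcal E'$ exactly when $\underline{\mathbb L}_l(\pi,\mathcal E)\le\underline{\mathbb L}_l(\pi,\mathcal E')$ for all $\pi$.

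For the square loss this compares asymptotic NN errors, which are twice the Bayes risks (García-García et al., 2011, Thm. 2.1). Moreover, the mutual information between label and observation has second derivative $-\Delta\underline{\mathbb L}_{SQ}(\pi,\mathcal E)/(\pi(1-\pi))^2$ in $\pi$. So $\mathcal E\succeq_{SQ}\mathcal E'$ says that the difference of the two mutual informations is concave. This is the criterion of van Dijk (1997) for the less noisy order.

### 4.1. Basic properties of loss orders

We first determine which inequalities an order implies.

**Lemma 4.1.** *Let $l$ have threshold $X$, and let $Y\ge0$ have finite mean. The implication*
$$\mathcal E\succeq_l\mathcal E'\ \Longrightarrow\ \mathbb ED_{\mathcal E}(Y)\ge\mathbb ED_{\mathcal E'}(Y)$$
*holds for all sources if and only if $Y\sim RX$ for some random variable $R\ge0$.*

*Proof.* Sufficiency follows by conditioning on $R$. For necessity, put $\phi_Y(\eta)=\mathbb E\min\{\eta,(1-\eta)Y\}$, an element of $C_0(0,1)$. We claim that $\phi_Y$ lies in the closed convex cone generated by the functions $\phi_{sX}$, $s>0$.

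Otherwise the Hahn–Banach theorem gives a finite signed measure $m_+-m_-$ on $(0,1)$ under which every $\phi_{sX}$ has a non-negative integral and $\phi_Y$ has a negative one. Scale it so that $m_\pm$ have mass at most $1/2$. Add atoms at $0$ and $1$ to make each of them a probability measure with mean $1/2$. The sources $\mathcal E_\pm=(2\eta\,m_\pm,\ 2(1-\eta)\,m_\pm)$ satisfy $\mathbb EK_{\mathcal E_\pm}(Y)=2\int\phi_Y\,dm_\pm$, and likewise for $sX$. Thus $\mathcal E_-\succeq_l\mathcal E_+$ while the conclusion fails. This proves the claim.

Write $h_Y(t)=\mathbb E\min(t,Y)$. By the claim, there are finite measures $\rho_n$ on $(0,\infty)$ such that
$$h_Y(t)=\lim_n\int\frac{h_{sX}(t)}{h_{sX}(1)}\,\rho_n(ds),\qquad t>0.$$
Taking $t=1$ shows that their masses are bounded. The integrand extends continuously to $s\in[0,\infty]$, with value $1$ at $s=0$ (as $\mathbb EX<\infty$) and value $t$ at $s=\infty$. We can therefore pass to a weak limit point $\rho$ on $[0,\infty]$. It has no atom at either end, because $h_Y(0+)=0$ and $h_Y$ is bounded.

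Put $\rho'(ds)=\rho(ds)/h_{sX}(1)$ and take right derivatives in $t$, using monotone convergence. We get $\Pr(Y>t)=\int\Pr(sX>t)\,\rho'(ds)$. Letting $t\to0$ shows that $\rho'$ has mass $\Pr(Y>0)$. Placing the remaining mass at $0$ gives the law of $R$. ∎

**Theorem 4.2** (Comparison of losses)**.** *The order $\succeq_l$ implies $\succeq_{l'}$ if and only if $X_{l'}\sim RX_l$ for some random variable $R>0$. The two orders coincide if and only if $R$ can be taken constant.*

*Proof.* The first statement follows from Lemma 4.1. If the orders coincide, then $X_l\sim R'RX_l$ for a second variable $R'>0$. The characteristic function of $\log R+\log R'$ then equals $1$ near the origin, so both terms are constant. The converse is clear. ∎

These orders have a simple operational meaning. Let $\mathcal C_l$ be the source formed by the law $\mu$ of $X$ and the law $x\,\mu(dx)/\mathbb EX$. Adding an independent observation from $\mathcal C_l$ gives $K_{\mathcal E\otimes\mathcal C_l}(s)=\mathbb EK_{\mathcal E}(sX/\mathbb EX)$. Hence $\mathcal E\succeq_l\mathcal E'$ says that $\mathcal E\otimes\mathcal C_l$ dominates $\mathcal E'\otimes\mathcal C_l$ in Blackwell's sense. Comparisons with such a catalyst are studied by Mu et al. (2021); here the loss fixes the catalyst.

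We now bring in the noise. Say that a threshold $X$ has the *residual property* if for every $a>0$ there is a random variable $R_a\ge0$ with
$$(X-a)_+\sim R_aX.\tag{5}$$

**Theorem 4.3** (Closure under noise)**.** *For a loss $l$ with threshold $X$, the following are equivalent.*

*(a) $l$ is stable.*

*(b) For every $N$ and $\pi$, the map $\mathcal E\mapsto\Delta\underline{\mathbb L}_l(\pi,N\mathcal E)$ is an $(f,l)$-divergence.*

*(c) Both $X$ and $X^*$ have the residual property.*

*Proof.* Every noise is a noise with $\beta=0$ followed by one with $\alpha=0$. When $\beta=0$,
$$K_{N\mathcal E}(s)=\min(\alpha,s)+(1-\alpha)K_{\mathcal E}\Big(\frac{(s-\alpha)_+}{1-\alpha}\Big).$$
Subtracting this from the same identity for $P=Q$ gives, for any $Y\ge0$,
$$\mathbb ED_{N\mathcal E}(Y)=(1-\alpha)\,\mathbb ED_{\mathcal E}\Big(\frac{(Y-\alpha)_+}{1-\alpha}\Big).\tag{6}$$
Take $Y=sX$. By Lemma 4.1, all noises with $\beta=0$ preserve $\succeq_l$ if and only if $X$ has the residual property. By Eq. (3), the noises with $\alpha=0$ give the same condition for $X^*$. So (a) and (c) are equivalent.

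Consider functionals of the form $c\,\mathbb ED_{\mathcal E}(Y)$, with $c\ge0$ and $Y\ge0$ integrable. This form is preserved by Eq. (6) and by exchanging the classes. Hence the map in (b) has this form. If $l$ is stable, Lemma 4.1 gives $Y\sim RX$, and we take $f''$ to be $c$ times the law of $R$ on $(0,\infty)$. Finally, (b) implies (a) by the definition of $\succeq_l$. ∎

### 4.2. Connecting stable losses and Lévy processes

Call an exponent $\psi$ a *factor* if there is an exponent $\psi^\dagger$ such that
$$\psi(\xi)\,\psi^\dagger(\xi)=1+\xi^2,\qquad\xi\in\mathbb R.$$
Say that a threshold $X$ *solves* $\psi$ if
$$\psi(\xi)\,M_X(1+i\xi)=(1+i\xi)\,M_X(i\xi),\qquad\xi\in\mathbb R.\tag{7}$$
By Eq. (2), a threshold solves at most one exponent. Our main result is the following.

**Theorem 4.4** (Classification)**.** *A loss is stable if and only if its threshold solves a factor. Every factor $\psi$ is solved by exactly one threshold law, that of*
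$$I=\int_0^\zeta e^{W_t}\,dt,\tag{8}$$
*where $W$ is the Lévy process, killed at time $\zeta$, with $\mathbb E[e^{(1+i\xi)W_t};t<\zeta]=e^{-t\psi(\xi)}$. Thus stable losses correspond bijectively to factors, and stable orders to factors with $\psi(0)=1$.*

For $\psi=1+i\xi$ we have $W_t=-t$ and no killing. Then $I=1$, which is the 0-1 loss. For $\psi=1-i\xi$ we have $W_t=t$, killed at rate $2$. Then $I=e^\zeta-1$ and $\Pr(I>t)=(1+t)^{-2}$, which is the square loss.

Variables of the form (8) are known as exponential functionals. Their moment recursion (7) goes back to Carmona et al. (1997), and their residual property comes from the time change of Lamperti (1972). Related uniqueness results appear in Arista & Rivero (2023). We prove the versions we need in two lemmas. Throughout, $z=1+i\xi$ and $0^z=0$.

**Lemma 4.5.** *A threshold with the residual property solves some exponent.*

*Proof.* Taking means in Eq. (5) gives $\mathbb ER_a\le1$. So $\mathbb ER_a^z$ is the Fourier transform of a sub-probability measure, and $\psi_a(\xi)=(1-\mathbb ER_a^z)/a$ is an exponent by (E1). The function $x\mapsto x^z$ is Lipschitz on $[0,\infty)$. By dominated convergence, as $a\to0$,
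$$\psi_a(\xi)M_X(z)=\frac{\mathbb E[X^z-(X-a)_+^z]}{a}\longrightarrow zM_X(z-1).$$
Since $M_X(z)\ne0$ near $\xi=0$, the $\psi_a$ converge there to a continuous function. By (E2), a subsequence converges everywhere to an exponent, and this exponent satisfies Eq. (7). ∎

**Lemma 4.6.** *Let $\psi$ be a factor. Then the process $W$ exists, and $I$ is a threshold with the residual property. A threshold $X$ solves $\psi$ if and only if $X\sim I$.*

*Proof. Construction.* Let $(\nu_t)$ be the semigroup of $\psi$. Since $\psi(0)\psi^\dagger(0)=1$, we have $\psi(0)>0$. So $U=\int_0^\infty\nu_t\,dt$ is a finite measure with Fourier transform $1/\psi$. Define $U^\dagger$ in the same way. Then $U*U^\dagger$ has transform $1/(1+\xi^2)$, so it has the Laplace density $e^{-|x|}/2$.

Fix $\theta\in(0,1)$ and put $g(t)=\int e^{-\theta x}\nu_t(dx)>0$. The Laplace density has a finite exponential moment of this order, hence so does $U$. This means $\int_0^\infty g<\infty$. The semigroup law gives $\int_t^\infty g=g(t)\int_0^\infty g$, so $g(t)\le1$. Letting $\theta\to1$, Fatou's lemma shows that $e^{-x}\nu_t(dx)$ is a sub-probability measure.

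These measures form a convolution semigroup that tends to $\delta_0$ as $t\to0$, and this semigroup defines $W$. Put $Z_t=e^{W_t}\mathbf 1_{t<\zeta}$. Then $I=\int_0^\infty Z_t\,dt$ is positive and has mean $1/\psi(0)$.

*The recursion.* Let $I_t=\int_t^\infty Z_u\,du$. On $\{t<\zeta\}$ we have $I_t=Z_tI'$, where $I'\sim I$ is independent of the past. Since $I_t$ decreases to $0$ as $t\uparrow\zeta$,
$$I^z=z\int_0^\zeta I_t^{z-1}Z_t\,dt.$$
The integrand has modulus $Z_t$, so we may take expectations. This gives $M_I(z)=zM_I(z-1)\int_0^\infty e^{-t\psi(\xi)}dt$, which is Eq. (7).

*The residual property.* For $a\ge0$ let $\tau_a=\inf\{t:\int_0^tZ_u\,du>a\}$. Put $R_a=Z_{\tau_a}$, with $R_a=0$ if $\tau_a=\infty$. The strong Markov property gives $(I-a)_+\sim R_aI$. Note that $R_0=1$ and
$$\Pr(R_a>0)=\Pr(I>a).\tag{9}$$

*Uniqueness.* Write $m_a(w)=\mathbb E[R_a^w;R_a>0]$. Substitute $x=I$ in the identity
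$$x^z-(x-a)_+^z=z\int_0^a(x-b)^{z-1}\mathbf 1_{x>b}\,db$$
and take expectations. We obtain
$$(1-m_a(z))M_I(z)=zM_I(z-1)\int_0^am_b(z-1)\,db.$$
Now use Eq. (7) for $I$ and cancel $M_I(z)$, which is allowed by Eq. (2) and continuity:
$$1-m_a(z)=\psi(\xi)\int_0^am_b(z-1)\,db.\tag{10}$$

Let $X$ be any threshold solving $\psi$, taken independent of $W$. Put $S(a,x)=\Pr(R_aX>x)$, so that $\mathbb E(R_aX)^z=z\int_0^\infty x^{i\xi}S(a,x)\,dx$. Multiplying Eq. (10) by $M_X(z)/z$ and using Eq. (7) for $X$ gives
$$\int_0^\infty x^{i\xi}\big(S(0,x)-S(a,x)\big)dx=\int_0^a\mathbb E\big[(R_bX)^{i\xi};R_b>0\big]db.$$
The two sides are Fourier transforms, in the variable $\log x$, of finite signed measures on $(0,\infty)$. These measures therefore agree. Evaluate them on $(x,\infty)$ and put $H(a,x)=\int_x^\infty S(a,y)\,dy$. Then
$$H(0,x)-H(a,x)=\int_0^aS(b,x)\,db.$$
So $H$ is Lipschitz on $[0,\infty)^2$, and both of its weak partial derivatives equal $-S$. Hence $H(a,x)=H(0,a+x)$. Taking right derivatives at $x=0$ gives $\Pr(R_a>0)=\Pr(X>a)$. By Eq. (9), $X\sim I$. ∎

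*Proof of Theorem 4.4.* By Eq. (3), the mirror $X^*$ solves an exponent $\xi\mapsto\chi(-\xi)$ exactly when
$$\chi(\xi)\,M_X(i\xi)=(1-i\xi)\,M_X(1+i\xi).\tag{11}$$

Suppose that $l$ is stable. By Theorem 4.3 and Lemma 4.5, Eqs. (7) and (11) hold for some exponents $\psi$ and $\chi$. Together they give
$$\psi(\xi)\chi(\xi)M_X(1+i\xi)=(1+\xi^2)M_X(1+i\xi).$$
By Eq. (2) and continuity, $\psi$ is a factor.

Conversely, suppose that $X$ solves a factor $\psi$. Multiplying Eq. (7) by $\psi^\dagger(\xi)/(1+i\xi)$ gives Eq. (11) with $\chi=\psi^\dagger$. So $X^*$ solves $\psi^\dagger(-\,\cdot)$, which is also a factor. By Lemma 4.6, both $X$ and $X^*$ have the residual property, and $l$ is stable by Theorem 4.3.

Existence and uniqueness for each factor are part of Lemma 4.6. For a constant $c>0$ the threshold $cX$ solves $\psi/c$, so the statement about orders follows from Theorem 4.2. ∎

The two exponents in a factorization play symmetric roles. Each stable loss $l$ therefore has a *dual* stable loss $l^\dagger$, whose threshold solves $\psi^\dagger$.

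**Corollary 4.7** (Duality)**.** *For every stable loss,*
$$X_l\,X_{l^\dagger}\sim X_{SQ},\qquad\text{that is,}\qquad T_l\,T_{l^\dagger}=T_{SQ}.$$
*Every stable order is implied by Blackwell's order and implies the less noisy order. Duality exchanges these two extremes. For stable $l$ and $k$, the order $\succeq_l$ implies $\succeq_k$ if and only if $\succeq_{k^\dagger}$ implies $\succeq_{l^\dagger}$.*

*Proof.* Multiplying the two instances of Eq. (7) shows that $X_lX_{l^\dagger}$ solves $\psi\psi^\dagger/(1+i\xi)=1-i\xi$. By uniqueness it has the law of $X_{SQ}$. Theorem 4.2 now places $\succeq_l$ between the two classical orders, whose factors $1\pm i\xi$ are dual.

The transform $M_{X_{SQ}}(z)=\Gamma(1+z)\Gamma(2-z)$ has no zeros on the imaginary axis, so neither does $M_{X_l}$. If $X_k\sim RX_l$, we can therefore cancel $X_l$ from $X_lX_{l^\dagger}\sim RX_lX_{k^\dagger}$. This leaves $X_{l^\dagger}\sim RX_{k^\dagger}$. The converse follows because duality is an involution. ∎

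In particular, a source that wins under any stable loss also has the smaller NN error at every prior. Products of independent exponential functionals with a classical law have been found before (Bertoin & Yor, 2001; Alili et al., 2021). Here such a factorization is forced by stability under label noise.

### 4.3. Worked-out examples: Beta and pseudospherical losses

We now construct a large explicit family of stable losses. The first step of the proof is the elementary direction of a theorem of Rogers (1983) on Wiener–Hopf factors.

**Theorem 4.8.** *For any complete Bernstein functions $\sigma_0,\sigma_1$ there is exactly one loss whose threshold satisfies*
$$M_X(1+i\xi)=\frac{\sigma_0(1+i\xi)}{\sigma_1(1-i\xi)}\,M_X(i\xi).\tag{12}$$
*This loss is stable, and its dual corresponds to $(\sigma_0^\dagger,\sigma_1^\dagger)$. Distinct pairs with $\sigma_0(1)=\sigma_1(1)=1$ give distinct orders.*

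*Proof.* For $a,b\ge1$,
$$\frac{1+\xi^2}{(a+i\xi)(b-i\xi)}=1-\frac{a^2-1}{(a+b)(a+i\xi)}-\frac{b^2-1}{(a+b)(b-i\xi)}.$$
The subtracted terms form the Fourier transform of a positive measure of mass $1-1/(ab)$. So the left side is an exponent. Integrating as in Eq. (4) and using (E1), we find that $\sigma(1+i\xi)\tilde\sigma(1-i\xi)$ is an exponent for all complete Bernstein functions $\sigma,\tilde\sigma$. Hence
$$\psi(\xi)=\sigma_0^\dagger(1+i\xi)\,\sigma_1(1-i\xi),\qquad\psi^\dagger(\xi)=\sigma_0(1+i\xi)\,\sigma_1^\dagger(1-i\xi)$$
are exponents with product $1+\xi^2$. For this $\psi$, Eq. (7) is Eq. (12), so Theorem 4.4 applies.

Suppose that two normalized pairs give the same order, and hence the same $\psi$. Then
$$\frac{\sigma_0(1+y)}{\tilde\sigma_0(1+y)}=\frac{\sigma_1(1-y)}{\tilde\sigma_1(1-y)}$$
for imaginary $y$. The left side is holomorphic and zero-free for $\operatorname{Re}y>-1$, and the right side for $\operatorname{Re}y<1$. Together they define a zero-free entire function. For $\operatorname{Re}\lambda\ge1$, Eq. (4) applied to a normalized $\sigma$ and to $\sigma^\dagger$ gives $1\le|\sigma(\lambda)|\le|\lambda|$. The entire function thus grows at most linearly. Having no zeros, it is constant, and its value at $0$ is $1$. ∎

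We apply this to three families.

- The *Beta losses* of Buja et al. (2005) have $-\underline L''(\eta)\propto\eta^{a-1}(1-\eta)^{b-1}$, with $a,b>0$.
- The *pseudospherical losses* have $\underline L(\eta)=1-(\eta^r+(1-\eta)^r)^{1/r}$, with $r>1$. The case $r=2$ is the spherical loss.
- The *fractional square losses* have $T_l=T_{SQ}^{\,\tau}$, with $\tau\ge0$. They exist because $\log X_{SQ}$ is a difference of logarithms of independent gamma variables, and so is infinitely divisible.

**Corollary 4.9.** *A Beta loss is stable if and only if $a,b\ge1$. A pseudospherical loss is stable if and only if $r\ge2$. A fractional square loss is stable if and only if $\tau\le1$, and its dual then has parameter $1-\tau$.*

*Proof.* The threshold has density $-h''$. For the first two families this is proportional to $t^{a-1}(1+t)^{-a-b-1}$ and to $t^{r-2}(1+t^r)^{1/r-2}$. Beta integrals give the following transforms, each of which satisfies Eq. (12) with the functions shown.

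| Loss | $M_X(z)$, up to a constant | $\sigma_0(\lambda)$ | $\sigma_1(\lambda)$ |
|---|---|---|---|
| Beta | $\Gamma(a+z)\,\Gamma(b+1-z)$ | $\lambda+a-1$ | $\lambda+b-1$ |
| Pseudospherical | $\Gamma\big(\frac{r-1+z}r\big)\,\Gamma\big(\frac{r-z}r\big)$ | $\Gamma\big(\frac{\lambda+r-1}r\big)\big/\Gamma\big(\frac{\lambda+r-2}r\big)$ | $\sigma_0(\lambda)$ |
| Fractional | $\big(\Gamma(1+z)\,\Gamma(2-z)\big)^\tau$ | $\lambda^\tau$ | $\lambda^\tau$ |

In the stated ranges these are complete Bernstein functions. This is standard for the first and third rows. For the second, put $x=(\lambda+r-2)/r$. The expansion $(1-v)^{1/r-1}=\sum_nc_nv^n$ has $c_n\ge0$, and
$$\frac{\lambda}{\sigma_0(\lambda)}=\frac{\lambda}{\Gamma(1/r)}\int_0^1v^{x-1}(1-v)^{1/r-1}dv=\frac r{\Gamma(1/r)}\sum_{n\ge0}\frac{c_n\lambda}{\lambda+r-2+rn}.$$
For $r\ge2$ this has the form (4), hence so does $\sigma_0$.

For necessity, Corollary 4.7 shows that the threshold of a stable loss has $\mathbb EX^u<\infty$ for all $-1<u<2$. This forces $a,b\ge1$ and $r\ge2$. It also shows that $\operatorname{Var}\log X\le\operatorname{Var}\log X_{SQ}$, which forces $\tau\le1$. ∎

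Write $l_a$ for the Beta loss with $a=b\ge1$. Its threshold is a ratio $G_a/G_{a+1}$ of independent gamma variables. For $a<a'$, the variable $G_a$ is distributed as $G_{a'}$ times an independent beta variable. Also, the range of finite moments of the threshold changes with $a$. By Theorem 4.2, the orders $\succeq_{l_a}$ therefore become strictly stronger as $a$ grows. They start from the less noisy order at $a=1$. Their intersection is Blackwell's order, because the thresholds tend to $1$.

The integer members of this chain are again NN error rates. Suppose that a point and its $2k$ nearest neighbors have independent Bernoulli$(\eta)$ labels, as they do asymptotically. The majority rule that abstains on ties (see Devijver, 1979) errs with probability
$$\frac{\mathbb E\min(B,\,2k+1-B)}{2k+1},\qquad B\sim\mathrm{Bin}(2k+1,\eta).$$
This Bernstein polynomial vanishes at $0$ and $1$, has slope $1$ at $0$, and has second derivative proportional to $-(\eta(1-\eta))^{k-1}$. So it equals $\underline L_{l_k}(\eta)$. For every $k$, ranking sources by this error rate at all priors is therefore stable under label noise.

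## 5. Application: error rates for sequences of observations

A source can be used as a channel that emits a draw from $P$ on input $1$ and a draw from $Q$ on input $0$. Given any two distributions $A,B$ on $\{0,1\}^n$, let $\mathcal E[A,B]$ be the pair of output laws when each coordinate passes independently through this channel. This covers the classification of sequences with hidden binary states, and the recovery of one message bit from an arbitrary code.

### 5.1. From one observation to many

Call $l$ *symmetric* if $X^*\sim X$. Since $\mathbb EX^*=1/\mathbb EX$, this implies $\mathbb EX=1$. By Eq. (3), exchanging the classes preserves the order of a symmetric loss. The losses $l_a$ are symmetric. The next result extends the tensorization of the less noisy order (Sutter & Renes, 2014; Polyanskiy & Wu, 2017), using the familiar device of replacing one coordinate at a time.

**Theorem 5.1.** *Let $l$ be stable and symmetric, and let $\mathcal E\succeq_l\mathcal E'$. Then $\mathcal E[A,B]\succeq_l\mathcal E'[A,B]$ for all $n$, $A$ and $B$. Moreover, for every $\pi$,*
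$$\underline{\mathbb L}_{0-1}(\pi,\mathcal E[A,B])\le\frac{\underline{\mathbb L}_{0-1}(\pi,\mathcal E'[A,B])}{2\underline L_l(1/2)}.$$

*Proof.* It suffices to replace $\mathcal E$ by $\mathcal E'$ in a single coordinate, with arbitrary channels in the others. Let $w$ denote the other outputs, with dominating measure $\mu$. The two output laws have the form
$$\mu(dw)\,(a_wP+b_wQ),\qquad\mu(dw)\,(c_wP+d_wQ),$$
with non-negative coefficients that are unaffected by the replacement. Let $\mathcal E_w$ be the normalized pair of mixtures. For the full output,
$$\mathbb EK(sX)=\int(a_w+b_w)\ \mathbb EK_{\mathcal E_w}\Big(s\,\frac{c_w+d_w}{a_w+b_w}\,X\Big)\,\mu(dw),$$
where the integrand is zero if either sum vanishes. Now $\mathcal E_w$ either has two equal components, or arises from $\mathcal E$ by a label noise, possibly followed by an exchange of the classes. In each case the replacement cannot decrease the integrand. This proves the first claim.

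Every $K$ is concave and non-decreasing with $K(0)=0$. Hence $K(sx)\ge\min(1,x)K(s)$, and Jensen's inequality gives
$$\mathbb E\min(1,X)\cdot K(s)\le\mathbb EK(sX)\le K(s).$$
Since $\mathbb E\min(1,X)=2\underline L_l(1/2)$, the second claim follows from the first. ∎

For the square loss the constant is the factor $2$ of Cover & Hart (1967). Along the chain $l_a$ it tends to $1$.

### 5.2. Erasures versus bit flips

Let $\mathrm{BEC}_\varepsilon$ erase its input with probability $\varepsilon$, and let $\mathrm{BSC}_p$ flip it with probability $p\in(0,1/2)$. The first channel dominates the second in Blackwell's order exactly when $\varepsilon\le2p$, and in the less noisy order exactly when $\varepsilon\le4p(1-p)$ (see Nair, 2010). The new orders fill this gap.

**Theorem 5.2.** *For $a\ge1$, we have $\mathrm{BEC}_\varepsilon\succeq_{l_a}\mathrm{BSC}_p$ if and only if $\varepsilon\le\underline L_{l_a}(p)/\underline L_{l_a}(1/2)$.*

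*Proof.* The difference between the functions $K$ of the two channels is
$$g(x)=\min(1-p,xp)+\min(p,x(1-p))-\varepsilon\min(1,x).$$
The order holds exactly when $G(s)=\mathbb Eg(sX)$ is non-negative for all $s$. Since $G(1)=2\underline L_{l_a}(p)-2\varepsilon\underline L_{l_a}(1/2)$, the condition is necessary.

For sufficiency we may assume $G(1)>0$, by continuity in $\varepsilon$. This forces $\varepsilon<1$. If $\varepsilon\le2p$, then $g\ge0$. Otherwise $g$ has the sign pattern $+,-,+$. For a positive constant $C$,
$$G(s)=C\,s^{a+1}\int_0^\infty\frac{g(x)\,x^{a-1}}{(s+x)^{2a+1}}\,dx.$$
The kernel $(s+x)^{-2a-1}\propto\int_0^\infty e^{-su}e^{-ux}u^{2a}du$ is totally positive, being a composition of two Laplace kernels. Such a kernel cannot increase the number of sign changes, and when it preserves their number it also preserves their order (Karlin, 1968, Chap. 5, Thm. 3.1). So $G$ cannot contain the pattern $-,+,-$. By symmetry, $G(s)=sG(1/s)$. As $G(1)>0$, any negative value of $G$ would produce that pattern. ∎

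Let $\kappa(\varepsilon,p)$ be the supremum, over all $n$, $A$, $B$ and $\pi$, of the Bayes error of $\mathrm{BEC}_\varepsilon[A,B]$ divided by that of $\mathrm{BSC}_p[A,B]$.

**Corollary 5.3.** *If $2p<\varepsilon\le4p(1-p)$, then*
$$\frac{\varepsilon}{2p}\le\kappa(\varepsilon,p)\le\frac{\varepsilon}{2p(1-p)}.$$
*If $\varepsilon>4p(1-p)$, then $\kappa(\varepsilon,p)=\infty$.*

*Proof.* One uncoded bit at $\pi=1/2$ gives the lower bound.

The limit in Theorem 5.2 is continuous in $a$, equals $4p(1-p)$ at $a=1$, and tends to $2p$ as $a\to\infty$. Choose $l=l_a$ so that it equals $\varepsilon$. Theorem 5.1 then gives $\kappa\le\varepsilon/(2\underline L_l(p))$. By Corollary 4.7 we have $\mathbb EX_{l^\dagger}=1$, and Jensen's inequality gives
$$p(1-p)=\mathbb E\min\{p,(1-p)X_lX_{l^\dagger}\}\le\underline L_l(p).$$
This proves the upper bound.

For the last claim, let $A$ and $B$ have independent Bernoulli$(1/2\pm\delta)$ coordinates. Both output pairs are symmetric. By the theorem of Chernoff (1952), the $n$-th roots of their Bayes errors therefore tend to the one-coordinate Bhattacharyya coefficients
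$$1-2(1-\varepsilon)\delta^2+O(\delta^4)\qquad\text{and}\qquad1-2(1-2p)^2\delta^2+O(\delta^4).$$
If $\varepsilon>4p(1-p)$, the first is the larger for small $\delta$, and the ratio of errors is unbounded. ∎

Between the two classical limits, Blackwell's order does not apply and the square loss gives only $\kappa\le2$. The intermediate orders show that no encoding, of any length, can raise the error ratio above its uncoded value by more than a factor $1/(1-p)$.

## 6. Conclusions

We classified the real-valued proper losses whose $(f,l)$-divergences rank sources consistently under label noise. They correspond to the factorizations of $1+\xi^2$ into two Lévy exponents. Each of them divides the square loss, in the sense that $T_lT_{l^\dagger}=T_{SQ}$, so comparing NN errors is the weakest stable way to rank sources. The resulting orders connect Blackwell's order to the less noisy order, and the symmetric ones give error bounds that do not depend on the number of observations. Losses with infinite values and problems with more than two classes remain open.
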